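# On the Coincidence of Two Relaxations of Multi-label MRFs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label MRF can be relaxed to a linear program either directly or after its labels have been encoded by binary variables. Kohli, Shekhovtsov, Rother, Kolmogorov and Torr showed that the two relaxations coincide when every pairwise term is submodular or supermodular. We prove this by thresholding a solution of the binary relaxation at the levels $\tau$ and $1-\tau$, for one uniform random number $\tau$. The resulting multi-label solution is feasible by construction, and comparing costs amounts to intersecting two intervals. We also give a short primal proof of the same authors' partial optimality theorem for arbitrary pairwise terms. Neither proof uses duality, network flows or half-integrality.

## 1. Introduction

Many labeling problems in computer vision are posed as the minimization of a pairwise energy. This is NP-hard in general, and the standard linear programming relaxation (LP-1), reviewed in (Werner, 2007), is often solved instead. Alternatively, one may encode each label by a chain of binary variables (Ishikawa, 2003; Schlesinger & Flach, 2006) and relax the binary problem. This second relaxation (LP-2) can be solved by the maximum flow method known as QPBO (Hammer et al., 1984; Boros et al., 1991).

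**Known Relations Between the Relaxations** The main theorem of (Kohli et al., 2008), their Theorem 1, states that LP-1 and LP-2 coincide, with a mapping between their optimal solutions, if each edge is submodular or supermodular. The two types may be mixed freely. Their Theorem 2 states that, for any energy, labels discarded by LP-2 have zero weight in every optimal solution of LP-1.

Their proof of Theorem 1 starts from a cost-preserving map $\Pi$ from LP-1 to LP-2. It corrects an optimal solution of LP-2, shows that optimality is kept, and shows that the corrected solution has a feasible preimage under $\Pi$. Inverting $\Pi$ means taking mixed second differences, and these can be negative in general. The details are deferred to (Shekhovtsov et al., 2007). We have not had access to the full text of that report, so our comparison is with the published outline. A later proof of Theorem 2 (Shekhovtsov, 2014, Secs. 4.2–4.4) takes a strictly complementary primal-dual pair and transfers the resulting reparametrization to the multi-label problem.

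**The Present Proofs** We keep the map $\Pi$ but never invert it. We define the solution of LP-1 directly, as a collection of distributions of random labels. This removes the correction step, the inversion formula and the verification of non-negativity. The same construction shows that LP-1 is solved by two labelings, obtained by rounding a solution of LP-2 up and down. For Theorem 2 we replace the dual argument by one small step in the primal problem.

**Origin of the Ideas** The couplings we use are the extremal ones of Hoeffding (1940) and Fréchet (1951), whose role for submodular and supermodular costs is classical (Cambanis et al., 1976). A common threshold underlies the extension of Lovász (1983) and its multi-label form (Bach, 2019). Bauermeister et al. (2022, Prop. 2.2) use it to show that LP-1 is tight when all edges are submodular. Working with two copies of a configuration comes from roof duality and its generalizations (Boros et al., 1991; Kolmogorov, 2010; Windheuser et al., 2012). In Theorem 2, the truncation is taken from the earlier proofs, and the small step is modeled on the textbook proof of the theorem of Nemhauser and Trotter (1975). Our contribution is to combine these devices into short proofs. None of the results just cited is assumed.

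## 2. Energy Minimization

Let $\mathcal L=\{1,\dots,K\}$, and let $G=(\mathcal V,\mathcal E)$ be a finite simple graph with a fixed orientation $st$ of each edge. Given real potentials $\theta$, the energy of a labeling $x\in\mathcal L^{\mathcal V}$ is

$$E(x|\theta)=\theta_{\rm const}+\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{st\in\mathcal E}\theta_{st}(x_s,x_t).\tag{1}$$

Throughout, $k,l$ range over $\mathcal L$ and $i,j$ over $\{2,\dots,K\}$, and $[\,\cdot\,]$ is the indicator of a condition. Put

$$D_{ij}\theta_{st}=\theta_{st}(i,j)-\theta_{st}(i-1,j)-\theta_{st}(i,j-1)+\theta_{st}(i-1,j-1).$$

The edge $st$ is *submodular* if all these numbers are $\le0$, and *supermodular* if all are $\ge0$.

### 2.1. The Standard Relaxation

A *relaxed labeling* $\mu$ consists of a probability distribution $\mu_s$ on $\mathcal L$ for each node, and a distribution $\mu_{st}$ on $\mathcal L^2$ with marginals $\mu_s,\mu_t$ for each edge. Its cost $\langle\mu,\theta\rangle$ is obtained by replacing each term of (1) with its expectation. **LP-1** is the problem of minimizing this cost.

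### 2.2. The Binary Encoding

Move $\theta_{st}(k,1)+\theta_{st}(1,l)-\theta_{st}(1,1)$ from each pairwise term into the unary and constant terms. Then move each $\theta_s(1)$ into the constant. This changes neither the cost of any relaxed labeling nor any $D_{ij}\theta_{st}$, so we may assume $\theta_{st}(k,1)=\theta_{st}(1,l)=\theta_s(1)=0$. The weights of the binary problem are

$$\eta_{\rm const}=\theta_{\rm const},\qquad \eta_{(s,i)}=\theta_s(i)-\theta_s(i-1),\qquad \eta_{(s,i)(t,j)}=D_{ij}\theta_{st}.$$

By telescoping,

$$\theta_s(k)=\sum_i\eta_{(s,i)}[k\ge i],\qquad \theta_{st}(k,l)=\sum_{i,j}\eta_{(s,i)(t,j)}[k\ge i][l\ge j].\tag{2}$$

Thus the energy is a quadratic function of the bits $z_{(s,i)}=[x_s\ge i]$.

The binary problem has nodes $u=(s,i)$ and two sets of edges. The set $A_{\mathcal E}$ consists of the pairs $((s,i),(t,j))$ with $st\in\mathcal E$. The set $A_{\mathcal V}$ consists of the pairs $uv=((s,i),(s,i-1))$ with $i\ge3$, which carry the *hard constraints* $z_u\le z_v$. A binary vector $z$ obeying these constraints encodes the labeling $x(z)$ given by $x(z)_s=1+\sum_i z_{(s,i)}$.

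### 2.3. Relaxation of the Binary Problem

A feasible point $\nu$ of **LP-2** is a relaxed labeling of the binary graph, with labels $\{0,1\}$, such that $\nu_{uv}(1,0)=0$ for $uv\in A_{\mathcal V}$. The cost to be minimized is

$$\langle\nu,\eta\rangle=\eta_{\rm const}+\sum_u\eta_u\,\nu_u(1)+\sum_{uv\in A_{\mathcal E}}\eta_{uv}\,\nu_{uv}(1,1).\tag{3}$$

For $uv\in A_{\mathcal V}$, feasibility gives

$$\nu_u(1)=\nu_{uv}(1,1)\le\nu_v(1).\tag{4}$$

Both programs have non-empty compact feasible sets, so their minima are attained.

## 3. Comparing the Relaxations

Encoding labels by bits turns a relaxed labeling $\mu$ into a point $\Pi\mu$, as follows. For $k\sim\mu_s$, assign the distribution of $[k\ge i]$ to the node $(s,i)$, and that of $([k\ge i],[k\ge i-1])$ to the edge $((s,i),(s,i-1))$. For $(k,l)\sim\mu_{st}$, assign the distribution of $([k\ge i],[l\ge j])$ to the edge $((s,i),(t,j))$.

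**Statement 1.** *The point $\Pi\mu$ is feasible for LP-2, and $\langle\Pi\mu,\eta\rangle=\langle\mu,\theta\rangle$.*

*Proof.* The marginals agree because those of $\mu$ do. The hard constraints hold because $k\ge i$ implies $k\ge i-1$. For the cost, take expectations in (2). □

### 3.1. Submodular and Supermodular Terms

**Theorem 1** (Kohli et al., 2008)**.** *Suppose that each edge is submodular or supermodular. Then LP-1 and LP-2 have the same optimal value. The map $\Pi$ sends optimal solutions of LP-1 to optimal solutions of LP-2, and the map $R$ constructed below does the reverse. On unary components the two maps are mutually inverse.*

*Proof.* Let $\nu$ be feasible for LP-2, and write $p_u=\nu_u(1)$. Draw $\tau$ uniformly from $(0,1)$ and set

$$z_u=[\tau<p_u],\qquad z'_u=[1-\tau<p_u].\tag{5}$$

These are the indicators of the intervals $(0,p_u)$ and $(1-p_u,1)$. Hence $\mathbb E z_u=p_u$, and for $uv\in A_{\mathcal E}$,

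$$\mathbb E\,z_uz'_v=\max(0,\,p_u+p_v-1)\ \le\ \nu_{uv}(1,1)\ \le\ \min(p_u,p_v)=\mathbb E\,z_uz_v.\tag{6}$$

The inequalities hold because $\nu_{uv}(1,1)$ is the probability of the intersection of two events of probabilities $p_u$ and $p_v$.

By (4), both $z$ and $z'$ obey the hard constraints, so they encode random labelings $X$ and $Y$. Define $\mu=R\nu$ by

$$\mu_s=\text{law of }X_s,\qquad
\mu_{st}=\begin{cases}\text{law of }(X_s,X_t)&\text{if $st$ is submodular,}\\ \text{law of }(X_s,Y_t)&\text{otherwise.}\end{cases}\tag{7}$$

Since $1-\tau$ is also uniform, $Y_t$ has the same law as $X_t$. So $\mu$ is a relaxed labeling.

Now compare $\Pi\mu$ with $\nu$ term by term in (3). The unary terms are equal. Over a submodular edge, $\eta_{uv}\le0$ and $(\Pi\mu)_{uv}(1,1)$ is the upper bound in (6). Over any other edge, $\eta_{uv}\ge0$ and it is the lower bound. Therefore

$$\langle R\nu,\theta\rangle=\langle\Pi\mu,\eta\rangle\le\langle\nu,\eta\rangle.$$

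Thus $\Pi$ and $R$ both preserve feasibility, and neither increases the cost. It follows that the optimal values agree and that both maps preserve optimality. On unary components, both maps satisfy $\nu_{(s,i)}(1)=\sum_{k\ge i}\mu_s(k)$, and this relation determines each side from the other. □

The construction also gives an optimal solution of a particularly simple form. For labelings $x,y$, let $\mu^{x,y}$ be the relaxed labeling that puts mass $\frac12$ on each of

- $x_s$ and $y_s$ at a node $s$;
- $(x_s,x_t)$ and $(y_s,y_t)$ at a submodular edge $st$;
- $(x_s,y_t)$ and $(y_s,x_t)$ at any other edge $st$.

Masses are added when the two points coincide.

**Corollary 1.** *Under the hypothesis of Theorem 1, let $\nu$ be optimal for LP-2 and let $p_u=\nu_u(1)$. Then $\mu^{x,y}$ with $x=x(\lceil p\rceil)$ and $y=x(\lfloor p\rfloor)$ is optimal for LP-1.*

*Proof.* The pairs $(X,Y)$ and $(Y,X)$ have the same law, so $R\nu=\mathbb E\,\mu^{X,Y}$. This writes an optimal solution as a finite convex combination of feasible points, and each point of positive weight must be optimal. For all small enough $\tau$ we have $z=\lceil p\rceil$ and $z'=\lfloor p\rfloor$. □

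In particular, any flow algorithm for LP-2 solves LP-1 on this class, as Kohli et al. observed.

### 3.2. Partial Optimality

Now let the pairwise terms be arbitrary. Call a binary node $u$ *fixed to* $\alpha\in\{0,1\}$ if $\nu_u(1)=\alpha$ in every optimal solution of LP-2. Put $z^{\min}_u=z^{\max}_u=\alpha$ at such a node, and $z_u^{\min}=0$, $z_u^{\max}=1$ at all other nodes. This is the strongly persistent output of QPBO; the remark below checks it against the description by minimum cuts. The output of multi-label QPBO is $x^{\min}=x(z^{\min})$ and $x^{\max}=x(z^{\max})$.

**Theorem 2** (Kohli et al., 2008)**.** *If $\mu$ is optimal for LP-1 and $\mu_s(k)>0$, then $x_s^{\min}\le k\le x_s^{\max}$.*

*Proof.* Take any optimal solution $\nu^*$ of LP-2 and write $p_u=\nu^*_u(1)$. Call $u$ *integral* if $p_u\in\{0,1\}$. Let $a=x(\lfloor p\rfloor)$ and $b=x(\lceil p\rceil)$, and truncate labels by $c_s(k)=\min(\max(k,a_s),b_s)$. By (4), $p_{(s,i)}$ equals $1$ exactly when $i\le a_s$, and equals $0$ exactly when $i>b_s$. Hence

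$$[c_s(k)\ge i]=\begin{cases}p_{(s,i)}&\text{if $(s,i)$ is integral,}\\ [k\ge i]&\text{otherwise.}\end{cases}\tag{8}$$

Let $\bar\mu$ be the relaxed labeling formed by the images of $\mu_s$ under $c_s$ and of $\mu_{st}$ under $(c_s,c_t)$. We claim that

$$\nu^\varepsilon=\nu^*+\varepsilon\,(\Pi\mu-\Pi\bar\mu)$$

is feasible for small $\varepsilon>0$. It satisfies the equality constraints, being an affine combination of feasible points. For non-negativity, consider the distribution at one binary node or edge.

- If no integral node is involved, then $\Pi\mu$ and $\Pi\bar\mu$ agree there by (8).
- Otherwise, by (8), $\Pi\bar\mu$ gives weight only to entries that agree with $p$ at the integral nodes. At most one node $v$ involved is non-integral, so the weight of such an entry in $\nu^*$ is $1$, $p_v$ or $1-p_v$. Thus we subtract only from positive entries of $\nu^*$.

This proves the claim. Since $\langle\mu,\theta\rangle\le\langle\bar\mu,\theta\rangle$, Statement 1 shows that $\nu^\varepsilon$ costs no more than $\nu^*$, so it is optimal too.

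If $u=(s,i)$ is fixed to $\alpha$, then $\nu^\varepsilon_u=\nu^*_u$, and so $(\Pi\mu)_u(1)=(\Pi\bar\mu)_u(1)=\alpha$ by (8). Consequently $\mu_s(k)>0$ implies $z^{\min}_{(s,i)}\le[k\ge i]\le z^{\max}_{(s,i)}$ for every $i$. Sum over $i$ and add $1$. □

Optimality of $\mu$ was used only to compare it with its truncation. The truncation of a labeling is again a labeling, so the same proof gives $x^{\min}\le x\le x^{\max}$ for every minimizer $x$ of (1).

**Remark (minimum cuts).** The QPBO network (Kolmogorov & Rother, 2007; Kolmogorov, 2010) represents the following function of two binary vectors obeying the hard constraints:

$$\begin{aligned}g(z,z')=\eta_{\rm const}&+\tfrac12\sum_u\eta_u(z_u+z'_u)+\tfrac12\sum_{\eta_{uv}<0}\eta_{uv}(z_uz_v+z'_uz'_v)\\&+\tfrac12\sum_{\eta_{uv}>0}\eta_{uv}(z_uz'_v+z'_uz_v).\end{aligned}$$

The strongly persistent output assigns $\alpha$ to $u$ when $z_u=z'_u=\alpha$ in every minimizer of $g$. We check that these are exactly the fixed nodes.

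Each value $g(z,z')$ is the cost of a feasible $\nu$ with $\nu_u(1)=(z_u+z'_u)/2$. To obtain it, put mass $\frac12$ on each of $(z_u,z'_v)$ and $(z'_u,z_v)$ when $\eta_{uv}>0$, and on each of $(z_u,z_v)$ and $(z'_u,z'_v)$ at all other edges. Conversely, for an optimal $\nu$, the random pair (5) satisfies $\mathbb E\,g(z,z')\le\langle\nu,\eta\rangle$. This follows from (6), which needs no hypothesis on $\theta$, and from the symmetry $\tau\leftrightarrow1-\tau$.

So $\min g$ is the optimal value of LP-2, every minimizer of $g$ gives an optimal $\nu$, and for every optimal $\nu$ the pair (5) almost surely minimizes $g$. Since $\mathbb E z_u=\nu_u(1)$, the two descriptions agree.

## 4. Conclusions

For given unary marginals, LP-2 pushes each number $\nu_{uv}(1,1)$ separately to one of the two bounds in (6). Over a submodular edge the upper bounds are best, and a common threshold attains all of them at once. Over a supermodular edge the lower bounds are best, and opposite thresholds attain all of them. This is why the two relaxations coincide. For general energies, the constraints found by LP-2 carry over to LP-1 by a single primal perturbation.

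## References

Bach, F. (2019). Submodular functions: from discrete to continuous domains. *Math. Programming*, *175*, 419–459. arXiv:1511.00394.

Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M., & Cremers, D. (2022). Lifting the convex conjugate in Lagrangian relaxations: A tractable approach for continuous Markov random fields. arXiv:2107.06028.

Boros, E., Hammer, P. L., & Sun, X. (1991). *Network flows and minimization of quadratic pseudo-Boolean functions* (Technical Report RRR 17-1991). RUTCOR.

Cambanis, S., Simons, G., & Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, *36*, 285–294.

Fréchet, M. (1951). Sur les tableaux de corrélation dont les marges sont données. *Ann. Univ. Lyon, Sect. A*, *14*, 53–77.

Hammer, P. L., Hansen, P., & Simeone, B. (1984). Roof duality, complementation and persistency in quadratic 0-1 optimization. *Math. Programming*, *28*, 121–155.

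Hoeffding, W. (1940). Maßstabinvariante Korrelationstheorie. *Schriften des Math. Instituts und des Instituts für Angewandte Mathematik der Universität Berlin*, *5*.

Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *PAMI*, *25*, 1333–1336.

Kohli, P., Shekhovtsov, A., Rother, C., Kolmogorov, V., & Torr, P. (2008). On partial optimality in multi-label MRFs. *ICML*.

Kolmogorov, V. (2010). Generalized roof duality and bisubmodular functions. *NIPS*. arXiv:1005.2305.

Kolmogorov, V., & Rother, C. (2007). Minimizing non-submodular functions with graph cuts – a review. *PAMI*, *29*, 1274–1279.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical programming: The state of the art*, 235–257. Springer.

Nemhauser, G. L., & Trotter, L. E. (1975). Vertex packings: Structural properties and algorithms. *Math. Programming*, *8*, 232–248.

Schlesinger, D., & Flach, B. (2006). *Transforming an arbitrary minsum problem into a binary one* (Technical Report TUD-FI06-01). Dresden University of Technology.

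Shekhovtsov, A. (2014). *Maximum persistency in energy minimization* (Research Report). arXiv:1404.3653.

Shekhovtsov, A., Kolmogorov, V., Kohli, P., Hlaváč, V., Rother, C., & Torr, P. (2007). *LP-relaxation of binarized energy minimization* (Research Report CTU–CMP–2007–27). Czech Technical University.

Werner, T. (2007). A linear programming approach to max-sum problem: A review. *PAMI*, *29*, 1165–1179.

Windheuser, T., Ishikawa, H., & Cremers, D. (2012). Generalized roof duality for multi-label optimization: Optimal lower bounds and persistency. *ECCV*.
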